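# The Optimal Depth of Provably Powerful Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maron et al. (2019a) showed that networks built from Multilayer Perceptrons (MLPs) and matrix multiplication distinguish every pair of graphs that the 3-WL test distinguishes. They also proposed a version on $k$-order tensors with the power of $(k+1)$-WL. Their theorems do not say how deep the network must be. For $n$-vertex graphs and $k\ge3$, the best known bounds are $\Omega(n^{k/2})$ and $O(n^{k-1})$. We determine the depth through two results.

First, for all fixed $1\le c<k$ we construct graphs that $(k+1)$-WL distinguishes, but on which every model working with $k+c$ tensor indices needs depth $\Omega(n^{k-c})$, whatever its width and activation. The case $c=1$ shows that the iteration number of the folklore $k$-dimensional Weisfeiler-Lehman algorithm is $\Theta(n^{k-1})$.

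Second, for every $c\le k/2$ we attain this bound with $k$-order tensors and three feature channels, by adding one ordinary matrix multiplication to each block. In particular, $(k+1)$-WL power is reached with $O(n^{\lceil k/2\rceil})$ blocks, where the original architecture needs $\Omega(n^{k-1})$.

## 1 Introduction

The Weisfeiler-Lehman (WL) hierarchy is the usual yardstick for graph neural networks. Message passing stays at its lowest level (Morris et al., 2019; Xu et al., 2019). Maron et al. (2019a) showed how to climb it: $k$-order invariant networks reach $k$-WL, and a multiplication layer gains one more level without raising the tensor order. These are existence theorems. The network spends one block on each round of the test, for as many rounds as the test takes.

Our aim is a sharp form of these theorems, which gives the depth that is necessary and sufficient. We make two contributions. The first is a lower bound for all networks of this kind, including those allowed more tensor indices than the task requires (Theorem 1). The second is a network that meets the bound (Theorem 2). The table compares the results with the bounds that follow from earlier work.

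| Depth needed for $(k+1)$-WL power | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $k+1$ indices, as in Maron et al. | $\Omega(n^{k/2})$ | $O(n^{k-1})$ | $\Theta(n^{k-1})$ |
| $k+c$ indices, $1\le c\le k/2$ | $\Omega(n^{k/(c+1)})$ | $O(n^{k-1})$ | $\Theta(n^{k-c})$ |

The case $k=2$ was already settled. The lower bounds in the table are new for every $k\ge 3$, and the upper bounds for every $c\ge2$.

The main difficulty is to fit a process with $n^{k-c}$ sequential steps into a graph with $n$ vertices. Each part of the graph must be reused many times, and reuse tends to create shortcuts. We let the graph implement a counter whose digits are spread over $k$ rows by an error-correcting code. Long carries are rare, which keeps the graph small. The distance of the code prevents $k+c$ indices from holding two counter values at once, which rules out shortcuts.

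## 2 Previous work

**Expressive power of graph networks.** The guarantees of Maron et al. (2019a) cannot be raised to a higher WL level (Geerts, 2020; Azizian and Lelarge, 2021). Geerts and Reutter (2022) bound the power of a model by its number of indices and its summation depth, and we adopt their viewpoint. Building on Amir et al. (2023), Hordan et al. (2024) showed that with analytic activations the second-order model needs only constant feature dimension on discrete families of graphs.

**Number of Weisfeiler-Lehman rounds.** Fürer (2001) proved that the folklore test $k$-FWL can need $\Omega(n)$ rounds. Larger bounds for structures of high arity came from Berkholz and Nordström (2016) and Grohe et al. (2023a). Grohe et al. (2023b) proved $\Omega(n^{k/2})$ for graphs by compressing the construction of Cai et al. (1992). De Rezende et al. (2024) extended this to a trade-off: $(k+c-1)$-FWL can need $\Omega(n^{k/(c+1)})$ rounds on graphs that $k$-FWL distinguishes. These last two papers are the closest to ours.

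For upper bounds, Lichter et al. (2019) used chains of matrix algebras to obtain $O(n\log n)$ rounds for $k=2$. Grohe et al. (2023a) obtained $O(n^{k-1}\log n)$ in general. They also showed that $\lceil 3(k+1)/2\rceil$ indices reduce the depth to $O(n^{\lfloor k/2\rfloor+1}\log n)$. Döring and Neuen (2026) recently proved the bound $O(n^{k-1})$, and they record $\Omega(n^{k/2})$ as the best known lower bound.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, use $\{\!\{\cdot\}\!\}$ for multisets, and write $\mathbb 1[\cdot]$ for the indicator of a condition. For a tuple $\mathbf x$, the tuple $\mathbf x[l\leftarrow j]$ has its $l$-th entry replaced by $j$. A colored graph on $[n]$ is given as a tensor $\mathbf B\in\mathbb R^{n^2\times(e+1)}$ that holds the adjacency matrix and, on the diagonal, the vertex colors. Constants in $O,\Omega,\Theta$ depend only on $k$.

### 3.1 $K$-order graph networks

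A $K$-order network with $d$ layers (Maron et al., 2019b) is a map
$$m\circ h\circ L_d\circ\rho\circ\cdots\circ\rho\circ L_1 .$$
The $L_i$ are permutation equivariant affine maps between tensors of order at most $K$. The activation $\rho$ acts entrywise, $h$ is an invariant linear map, and $m$ is an MLP.

### 3.2 The Weisfeiler-Lehman graph isomorphism test

We follow the naming of Maron et al. (2019a); the combinatorics literature writes $k$-WL for our $k$-FWL. Both tests start by giving each $\mathbf x\in[n]^k$ its isomorphism type $C^0_{\mathbf x}$. They then iterate
$$\text{WL:}\quad C^{r+1}_{\mathbf x}=\Big(C^r_{\mathbf x},\ \big(\{\!\{C^r_{\mathbf x[l\leftarrow j]}\mid j\in[n]\}\!\}\big)_{l\in[k]}\Big),$$
$$\text{FWL:}\quad C^{r+1}_{\mathbf x}=\Big(C^r_{\mathbf x},\ \{\!\{(C^r_{\mathbf x[l\leftarrow j]})_{l\in[k]}\mid j\in[n]\}\!\}\Big).$$
Two graphs are distinguished if their color histograms differ in some round. We use two standard facts, valid for $k\ge2$ (Cai et al., 1992; Grohe and Otto, 2015).

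1. $k$-FWL and $(k+1)$-WL distinguish the same pairs of graphs.
2. If two tuples have the same $k$-FWL color in all rounds, then color refinement (1-WL) does not separate their corresponding entries.

### 3.3 Computations with $K$ indices

To treat all models at once we use a variant of the tensor language of Geerts and Reutter (2022). A *$K$-index computation* builds tensors of order at most $K$, with entries in arbitrary sets. It starts from $\mathbf B$ and the identity matrix, both of depth $0$, and has two operations.

- **Entrywise operation.** $Y_{\mathbf x}=f(X^1_{\mathbf x\circ\pi_1},\dots,X^s_{\mathbf x\circ\pi_s})$. Here $f$ is any function, and $\mathbf x\circ\pi$ is the tuple of entries of $\mathbf x$ at a fixed list $\pi$ of positions. The depth of $Y$ is the largest depth of the $X^i$.
- **Aggregation.** $Y_{\mathbf x}=\{\!\{X_{(\mathbf x,j)}\mid j\in[n]\}\!\}$. This raises the depth by one.

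The output is a tensor of order $0$. Both operations are equivariant, so the output is a graph invariant.

**Lemma 1.** *The histogram after $r$ rounds of $K$-WL or $(K-1)$-FWL is a $K$-index computation of depth at most $r+K$. A $K$-order network with $d$ layers is a $K$-index computation of depth at most $K(d+1)$.*

*Proof.* A round of either test raises the depth by one, and the histogram takes at most $K$ more aggregations.

The equivariant linear maps are spanned by maps $L_\Pi$, where $\Pi$ partitions the input and output positions. Here $(L_\Pi X)_{\mathbf x}$ is the sum of $X_{\mathbf z}$ over all $\mathbf z$ for which $(\mathbf z,\mathbf x)$ is constant on each part. (This is the basis of Maron et al. (2019b) after a triangular change.) To compute $L_\Pi X$, first restrict $X$ to the diagonal prescribed by $\Pi$. Then sum over the at most $K$ parts that have no output position. Finally, re-index and multiply by equality indicators. Biases, activations and MLPs are entrywise operations. ∎

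## 4 Counters and codes in graphs

Fix $1\le c<k$ and put $K=k+c$. The hard graphs have three ingredients: an encoded counter, a small directed graph that describes its increments, and a system of parity equations.

**Counter representation.** Let $q$ be the least power of two with $q\ge k$, and let $Q=q^{k-c}$. Evaluate the polynomials over $\mathbb F_q$ of degree less than $k-c$ at $k$ distinct points. This gives a linear code $\{w^0,\dots,w^{Q-1}\}\subseteq\mathbb F_q^k$ in which any $k-c$ coordinates determine the word (Reed and Solomon, 1960).

Let $J\ge1$, $N=Q^J$ and $A=\mathbb F_q^J$. We regard $A$ as a vector space over $\mathbb F_2$. A number $\tau\in\{0,\dots,N-1\}$ with base-$Q$ digits $\tau_1,\dots,\tau_J$, least significant first, is represented by
$$a^\tau=(a^\tau_1,\dots,a^\tau_k)\in A^k,\qquad a_i^\tau=(w_i^{\tau_1},\dots,w_i^{\tau_J}).$$
We call $i\in[k]$ a *row*. The vectors $a^\tau$ form a linear subspace $\mathcal C\subseteq A^k$.

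A number $\tau\le N-2$ has *type* $p=(j,l)$ if $\tau_1=\dots=\tau_{j-1}=Q-1$ and $\tau_j=l\le Q-2$. Let $I_p$ be the set of numbers of type $p$. For $\tau\in I_p$ we have
$$a^{\tau+1}=a^\tau+v^p,$$
where $v^p\in\mathcal C$ depends only on $p$. We add two more types, with $I_{\rm in}=\{0\}$, $I_{\rm out}=\{N-1\}$ and $v^{\rm in}=v^{\rm out}=0$. Put $D_i^p=\{a_i^\tau\mid\tau\in I_p\}$. The representation has three properties.

- **(C1)** Two elements of $\mathcal C$ that agree in $k-c$ rows are equal.
- **(C2)** If $a_i^\tau\in D_i^p$ for $k-c$ rows $i$, then $\tau\in I_p$.
- **(C3)** $\sum_p|D_i^p|\le Qq^J$ for every row $i$.

The first two hold because any $k-c$ rows determine each digit, and $I_p$ is defined by prescribing some digits. The third follows from $|D_i^{(j,l)}|\le q^{J-j}$, which bounds the sum by $2+(Q-1)q^J$.

**Control graph.** The directed graph $H$ has a center $o$ and two *terminals* $s_0,s_1$. For each type it has a *track* of $K+1$ consecutive arcs, with its own interior nodes. Track "in" leads from $s_0$ to $o$, and track "out" leads from $o$ to $s_1$. Every other track leads from $o$ back to $o$.

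Each arc $t$ has a *shift* $v_t=(v_{t,1},\dots,v_{t,k})\in\mathcal C$. It equals $v^p$ on the last arc of track $p$, and $0$ on all other arcs. Connectivity in $H$ always ignores directions. We will use the following properties.

- **(H1)** Any set of at most $K$ arcs forms a forest.
- **(H2)** A connected subgraph that avoids $o$ lies in one track, and all its shifts are zero.
- **(H3)** A connected subgraph with at most $K$ arcs that contains a terminal avoids $o$. In particular, it does not contain the other terminal.

**Equations and graphs.** We use variables $z_{i,u}(a)$ and $y_{t,i}$ over $\mathbb F_2$, for rows $i$, nodes $u$, arcs $t$ and $a\in A$. A *gadget* is a triple $g=(i,t,a)$, where $t=(u,u')$ is an arc of some track $p$ and $a\in D_i^p$. Its variables are its *tail* $z_{i,u}(a)$, its *head* $z_{i,u'}(a+v_{t,i})$, and all of $y_{t,1},\dots,y_{t,k}$. Its equations are
$$z_{i,u}(a)+z_{i,u'}(a+v_{t,i})=y_{t,i},\qquad y_{t,1}+\dots+y_{t,k}=0. \tag{1}$$
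Fix $\varepsilon\in\{0,1\}$. A gadget whose arc meets a terminal also has the corresponding equation
$$z_{i,s_0}(a_i^0)=0\qquad\text{or}\qquad z_{i,s_1}(a_i^{N-1})=\varepsilon\cdot\mathbb 1[i=1]. \tag{2}$$

We turn the system into a graph in the standard way (Cai et al., 1992; Feige et al., 1996). The graph $G_\varepsilon$ has a vertex $(g,\alpha)$ for each gadget $g$ and each solution $\alpha$ of its equations. Two such vertices are adjacent if they give different values to a common variable.

A *frame* makes the gadgets recognizable without colors. Number the gadgets $1,\dots,M$. Add a path $f_1,\dots,f_M$ and join $f_j$ to all vertices of gadget $j$. Add a vertex $f$ adjacent to every $f_j$. Finally, attach two leaves to $f$ and one leaf to $f_1$.

**Proposition 1.** *The graphs $G_0$ and $G_1$ have the same number of vertices, which is $O(q^J)$. They are distinguished by $(k+1)$-WL, also after equally many isolated vertices are added to both.*

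The proof, in Appendix A, moves one gadget per row through all $N$ values of the counter.

## 5 $(k+1)$-WL power requires large depth

In this section we show that the long walk through the counter cannot be shortened, even with $c-1$ spare indices.

**Theorem 1.** *Let $1\le c<k$. There is $\gamma>0$ such that, for all sufficiently large $n$, some pair of uncolored $n$-vertex graphs is distinguished by $(k+1)$-WL but by no $(k+c)$-index computation of depth at most $\gamma n^{k-c}$.*

*In particular, on this pair $(k+c-1)$-FWL needs $\Omega(n^{k-c})$ rounds, and every $(k+c)$-order network needs $\Omega(n^{k-c})$ layers.*

Appendix B contains the proof; the idea is as follows. An entry of a tensor looks at no more than $K$ gadgets. We match it with an entry for the other graph by adding a solution of the equations of those gadgets. We use only solutions in which $z_{i,u}(a)$ is an affine function of $a$. An increment of the counter is a translation, so a single value $y_{t,i}$ then serves all gadgets of row $i$ on the arc $t$.

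A set of gadgets restricts our later choices only when it forms a *cut*. Roughly, this means that it meets every row within a connected piece of $H$ and spells out a counter value $\tau$. A cut carries one parity bit, which must be $0$ at $\tau=0$ and $1$ at $\tau=N-1$. When a new cut appears away from the terminals, we can choose its bit freely. When a gadget is added to an existing cut, the bit is inherited, but $\tau$ changes by at most one. About $N/2$ aggregations are therefore needed to expose a wrong bit.

**Corollary 1.** *For every fixed $k\ge2$, the largest number of rounds that $k$-FWL needs to stabilize on an $n$-vertex graph is $\Theta(n^{k-1})$.*

*Proof.* If $k$-FWL stabilizes on $G_0$ after $r$ rounds and distinguishes $G_0$ from $G_1$, then it does so within $r+1$ rounds (Grohe et al., 2023a, Section 2). Theorem 1 with $c=1$ gives the lower bound. The bound $O(n^{k-1})$ is Main Theorems 1 and 2 of Döring and Neuen (2026). ∎

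**Relation to Grohe et al. (2023b) and de Rezende et al. (2024).** Sweeping a parity along $k$ rows goes back to Fürer (2001), and reusing gadgets along the sweep is the idea of Grohe et al. In both papers each row is periodic. The position of the sweep is encoded by $k$ residues, each stored in $c+1$ rows, which gives the exponent $k/(c+1)$. Our control graph lets the rows choose their next move jointly. Repetition can then be replaced by a code of optimal rate. The resulting exponent $k-c$ is strictly larger whenever $c\le k-2$.

## 6 A simple network of optimal depth

Now let $1\le c\le k/2$. We use two products of $k$-order tensors. The first is the generalized matrix multiplication of Maron et al. (2019a),
$$(Y^1\odot\cdots\odot Y^k)_{\mathbf x}=\sum_{j\in[n]}\prod_{l=1}^kY^l_{\mathbf x[l\leftarrow j]}.$$
For the second, split $\mathbf x=(\mathbf b,\mathbf i,\mathbf j)$ into parts of lengths $k-2c$, $c$ and $c$, and put
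$$(Y*Z)_{(\mathbf b,\mathbf i,\mathbf j)}=\sum_{\mathbf l\in[n]^c}Y_{(\mathbf b,\mathbf i,\mathbf l)}Z_{(\mathbf b,\mathbf l,\mathbf j)}.$$
This is an ordinary batched product of $n^c\times n^c$ matrices. A *block* applies MLPs $m_0,\dots,m_{k+2}$ to the features of its input $X$ and returns
$$\big(m_0(X),\ \ m_1(X)\odot\cdots\odot m_k(X),\ \ m_{k+1}(X)*m_{k+2}(X)\big), \tag{3}$$
with products taken channel by channel.

A *$(k,c)$-network* consists of $d$ blocks, followed by an invariant linear layer and an MLP. Its input is the tensor of isomorphism types,
$$X^0_{\mathbf x}=\big(\mathbf B_{x_r,x_s,:},\ \mathbb 1[x_r=x_s]\big)_{r,s\in[k]}.$$
For $c=1$ the product $*$ is a special case of $\odot$. So $(k,1)$-networks are the model of Maron et al., and $(2,1)$-networks are their 3-WL model.

**Lemma 2.** *A $(k,c)$-network with $d$ blocks is a $(k+c)$-index computation of depth at most $cd+k$. In particular, it gives equal outputs on isomorphic graphs.*

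*Proof.* The product $\odot$ uses $k+1$ indices and one aggregation. The product $*$ uses $k+c$ indices and $c$ aggregations. The invariant layer uses at most $k$ aggregations. ∎

**Theorem 2.** *Let $1\le c\le k/2$.*

*(a) For every finite family of colored $n$-vertex graphs, a single $(k,c)$-network with $20n^{k-c}$ blocks, each with three output channels, separates all pairs in the family that $(k+1)$-WL distinguishes. Each MLP in a block can be one exponential unit, or alternatively a ReLU network with one hidden layer.*

*(b) This depth is optimal up to a constant factor. Some pairs of uncolored $n$-vertex graphs that $(k+1)$-WL distinguishes require $\Omega(n^{k-c})$ blocks, for any number of channels and any MLPs.*

Part (b) follows from Theorem 1 and Lemma 2. Part (a) is proved in Appendix C. In outline, a block with generic weights performs one round of a refinement that is at least as strong as $k$-FWL. We view the functions of the current colors as block-diagonal matrices of size $O(n^{k-c})$. Because of the product $*$, each of these matrix spaces contains all products from the previous one. Such a chain can grow for only linearly many steps in the matrix size. The matrix viewpoint comes from Lichter et al. (2019) and Grohe et al. (2023a), and the linear bound on chains is due to Döring and Neuen (2026).

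The same depth is optimal for the other two models. This is also proved in Appendix C.

**Corollary 2.** *Let $1\le c\le k/2$. To separate all uncolored $n$-vertex graphs that $(k+1)$-WL distinguishes, $\Theta(n^{k-c})$ layers of a $(k+c)$-order ReLU network are necessary and sufficient. The same holds for rounds of $(k+c-1)$-FWL. In particular, for $K\ge3$, $K$-order networks reach $K$-WL power at depth $\Theta(n^{K-2})$.*

**Complexity of a single block.** With exponential units, a block stores $O(n^k)$ numbers for every $c$. It uses $O(n^{k+1}+n^{k+(\omega-2)c})$ operations if $m\times m$ matrices are multiplied in $O(m^\omega)$ operations. For example, at $k=4$ the original model needs $\Theta(n^3)$ blocks for 5-WL power, while the $(4,2)$-network needs $\Theta(n^2)$ blocks on tensors of the same size.

## 7 Conclusions

We determined the depth at which the networks of Maron et al. reach their guaranteed power, and with it the iteration number of $k$-FWL. We also showed that each additional contracted index saves exactly a factor of order $n$, up to $c=\lfloor k/2\rfloor$.

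For $k/2<c<k$, Theorem 1 still applies but we have no matching upper bound. Our constants are not optimized in $k$. Like the original theorems, Theorem 2(a) assumes exact real arithmetic; the lower bounds hold at any precision.

## References

- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym (2023). Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS.
- W. Azizian, M. Lelarge (2021). Expressive power of invariant and equivariant graph neural networks. ICLR.
- C. Berkholz, J. Nordström (2016). Near-optimal lower bounds on quantifier depth and Weisfeiler-Leman refinement steps. LICS.
- J.-Y. Cai, M. Fürer, N. Immerman (1992). An optimal lower bound on the number of variables for graph identification. Combinatorica 12.
- S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström, S. Pang (2024). Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler-Leman. arXiv:2411.14267.
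- S. Döring, D. Neuen (2026). The classical Weisfeiler-Leman algorithm stabilizes in $O(n)$ rounds. arXiv:2609.17364.
- U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy (1996). Interactive proofs and the hardness of approximating cliques. J. ACM 43.
- M. Fürer (2001). Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP.
- F. Geerts (2020). The expressive power of $k$th-order invariant graph networks. arXiv:2007.12035.
- F. Geerts, J. L. Reutter (2022). Expressiveness and approximation properties of graph neural networks. ICLR.
- M. Grohe, M. Lichter, D. Neuen (2023a). The iteration number of the Weisfeiler-Leman algorithm. LICS. arXiv:2301.13317.
- M. Grohe, M. Lichter, D. Neuen, P. Schweitzer (2023b). Compressing CFI graphs and lower bounds for the Weisfeiler-Leman refinements. FOCS. arXiv:2308.11970.
- M. Grohe, M. Otto (2015). Pebble games and linear equations. J. Symbolic Logic 80.
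- S. Hordan, T. Amir, N. Dym (2024). Weisfeiler Leman for Euclidean equivariant machine learning. ICML.
- M. Lichter, I. Ponomarenko, P. Schweitzer (2019). Walk refinement, walk logic, and the iteration number of the Weisfeiler-Leman algorithm. LICS.
- H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman (2019a). Provably powerful graph networks. NeurIPS. arXiv:1905.11136.
- H. Maron, H. Ben-Hamu, N. Shamir, Y. Lipman (2019b). Invariant and equivariant graph networks. ICLR.
- C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, M. Grohe (2019). Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI.
- I. S. Reed, G. Solomon (1960). Polynomial codes over certain finite fields. J. SIAM 8.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka (2019). How powerful are graph neural networks? ICLR.

## A Proof of Proposition 1

**Size.** By (C3) there are $M\le k(K+1)Qq^J$ gadgets. For either value of $\varepsilon$, a gadget has $2^{k-1}$ solutions if its arc meets a terminal and $2^k$ solutions otherwise. The frame has $M+4$ vertices.

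**Gadgets are recognized.** The vertices of a gadget form a clique of size at least two and have a neighbor in the frame. So the three leaves are the only vertices of degree one. Color refinement recognizes $f$ and $f_1$ by their numbers of leaf neighbors. It then recognizes the path as the set of non-leaf neighbors of $f$, then each $f_j$ in turn, and then each gadget. Isolated vertices do not affect this.

**The sweep.** Suppose that $k$-FWL does not distinguish the graphs. Call a tuple of $G_0$ and a tuple of $G_1$ *matched* if they have the same color in all rounds. The joint partition of the tuples of both graphs stabilizes, so every tuple of $G_0$ is matched with some tuple of $G_1$. Matched tuples $\mathbf x,\mathbf x'$ have the same isomorphism type, and corresponding entries lie in the same gadget. Moreover, for every vertex $j$ of $G_0$ there is a vertex $j'$ of $G_1$ such that $\mathbf x[l\leftarrow j]$ and $\mathbf x'[l\leftarrow j']$ are matched for all $l$.

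Consider the following sequence of *steps* $(t,\tau)$:

1. the arcs of track "in", with $\tau=0$;
2. for $\tau=0,\dots,N-2$, the arcs of the track of the type $(j,l)$ of $\tau$;
3. the arcs of track "out", with $\tau=N-1$.

A step has the $k$ gadgets $g_i=(i,t,a_i^\tau)$. In each row, the head of one step is the tail of the next.

For a given step, let $\mathbf x=((g_1,0),\dots,(g_k,0))$ be the tuple of all-zero solutions in $G_0$, and let $\mathbf x'$ be matched with it. All-zero vertices are pairwise non-adjacent, so the entries of $\mathbf x'$ agree on $y_{t,1},\dots,y_{t,k}$. By (1), the sum of their tail values equals the sum of their head values.

Move to the next step one row at a time. For row $i$, let $j$ be the all-zero vertex of the next gadget, and take $j'$ as above. Since $k\ge 2$ there is a position $l\ne i$. Substituting there shows that $j'$ is not adjacent to $x'_i$. Hence the tail value of $j'$ equals the head value of $x'_i$. Now substitute at position $i$ and continue.

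The sum is therefore constant along the whole sequence. By (2) it is $0$ at the start and $1$ at the end, a contradiction. So $k$-FWL, and hence $(k+1)$-WL, distinguishes the graphs. ∎

## B Proof of Theorem 1

Throughout, $S$ and $T$ are sets of at most $K$ gadgets. The arcs and variables of $S$ are those of its gadgets.

### B.1 Twists

A *twist* $\sigma$ is a family of $\mathbb F_2$-affine maps $\sigma_{i,u}:A\to\mathbb F_2$, one for each row $i$ and node $u$, such that:

- for each $i$, all the maps $\sigma_{i,u}$ have the same linear part;
- $\sigma_{i,s_0}(a_i^0)=0$ and $\sigma_{i,s_1}(a_i^{N-1})=\mathbb 1[i=1]$.

Twists exist, for example with constant maps. A twist gives values to all variables by
$$z_{i,u}(a)=\sigma_{i,u}(a),\qquad y_{t,i}=\sigma_{i,u}(a)+\sigma_{i,u'}(a+v_{t,i})\quad\text{for }t=(u,u').$$
The second expression does not depend on $a$, because the linear parts agree.

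For $a\in A^k$ put $\Phi_u(a)=\sum_i\sigma_{i,u}(a_i)$. Then
$$\Phi_{s_0}(a^0)=0,\qquad\Phi_{s_1}(a^{N-1})=1, \tag{4}$$
and for every arc $t=(u,u')$ and every $a\in A^k$,
$$\sum_iy_{t,i}=\Phi_u(a)+\Phi_{u'}(a+v_t). \tag{5}$$
Call $t$ *balanced* if (5) is zero. If $t$ is balanced, then $\sigma$ solves the equations, with $\varepsilon=1$, of every gadget on $t$.

### B.2 Cuts

Let $H_S$ consist of all nodes of $H$ and the arcs of $S$. It is a forest by (H1), and isolated nodes count as components. For nodes $u,u'$ of one component, let $v(u,u')\in\mathcal C$ be the sum of the shifts on the path between them. This path does not change when $S$ is enlarged to $T$.

Let $(i,t,a)\in S$, where $t$ starts at $u$. The *state* of this gadget at a node $u'$ of its component is $a+v(u,u')_i$. For two row-$i$ gadgets on the same component, the sum of their states is the same at every node. Let $U_i(S)\subseteq A$ be the $\mathbb F_2$-span of these sums, taken over all components.

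A component is *full* if it carries a gadget of $S$ from every row. Since $K<2k$, at most one component is full. If there is one, then at most $c$ rows have two or more gadgets in $S$. Consequently,
$$U_i(S)=0\quad\text{for at least }k-c\text{ rows } i. \tag{6}$$

We call $S$ a *cut* if $H_S$ has a full component $P$ and, for some node $u\in P$, there is $a\in\mathcal C$ such that
$$a_i+b\in U_i(S)\quad\text{whenever }b\text{ is the state at }u\text{ of a row-}i\text{ gadget of }S\text{ on }P. \tag{7}$$
It suffices to check (7) for one such gadget in each row. By (6) and (C1) the vector $a$ is unique, and we denote it by $a(S,u)$. It then exists at every node of $P$, with
$$a(S,u')=a(S,u)+v(u,u').$$

The *time* $\tau(S)$ of a cut is defined by $a^{\tau(S)}=a(S,u)$. Here $u=o$ if $o\in P$. Otherwise $u$ is any node of $P$, and the choice does not matter by (H2).

If the arcs of $S$ are balanced, the *value* of the cut is
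$$\operatorname{val}(S)=\Phi_u(a(S,u)).$$
By (5), it is the same for all $u\in P$.

**Lemma 3.** *Let $S$ be a cut with full component $P$.*

*(a) If $P$ avoids $o$ and lies in track $p$, then $\tau(S)\in I_p$.*

*(b) If $S\subseteq T$, then $T$ is a cut and $\tau(T)-\tau(S)\in\{0,1\}$. If the arcs of $T$ are balanced, then also $\operatorname{val}(T)=\operatorname{val}(S)$.*

*Proof.* (a) All shifts on $P$ are zero, so all row-$i$ states lie in $D_i^p$. By (6) and (7), $a_i^{\tau(S)}\in D_i^p$ for at least $k-c$ rows. Apply (C2).

(b) The component $P'$ of $H_T$ that contains $P$ is full, and $U_i(S)\subseteq U_i(T)$. So $T$ is a cut, with $a(T,u)=a(S,u)$ for $u\in P$. This gives the claim about values.

The times are equal if $o\in P$ or $o\notin P'$. Otherwise $P$ lies in a track $p$, and $\tau(S)\in I_p$ by (a). The path in $P'$ from a node of $P$ to $o$ runs within this track, so its total shift is $0$ or $v^p$. Hence $a(T,o)$ equals $a^{\tau(S)}$ or $a^{\tau(S)+1}$. ∎

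### B.3 Safe pairs

For $0\le r\le N/2-1$, call $(S,\sigma)$ *$r$-safe* if the arcs of $S$ are balanced and every cut $S'\subseteq S$ satisfies
$$\tau(S')\le r\ \Longrightarrow\ \operatorname{val}(S')=0,\qquad \tau(S')\ge N-1-r\ \Longrightarrow\ \operatorname{val}(S')=1.$$
Safety is preserved when $S$ or $r$ is made smaller.

A component of $H_S$ is *loose* if it is not full and contains no terminal. To *flip* it, choose a row $i$ that has no gadget of $S$ on it, and add $1$ to $\sigma_{i,u}$ for all its nodes $u$. The result is a twist. The flip adds $1$ to $\Phi_u$ on this component and leaves $\Phi_u$ unchanged elsewhere.

A flip changes no variable of $S$. Indeed, the row-$i$ gadgets of $S$ lie outside the component, and every arc of $S$ has both ends or neither end in it.

**Lemma 4.** *Let $|S|\le K-1$, let $(S,\sigma)$ be $0$-safe, and let $t$ be an unbalanced arc. Then flipping a suitable loose component of $H_S$ balances $t$.*

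*Proof.* The arc $t$ is not an arc of $S$, so by (H1) it joins two different components of $H_S$. If one of them is loose, flipping it balances $t$ by (5).

Suppose neither is loose. They cannot both be full, and by (H3) they cannot both contain a terminal. So one of them, $P$, is full, and the other, $P'$, contains a terminal $s_\delta$. By (H2) and (H3), the subgraph formed by $P$, $t$ and $P'$ lies in the track of $s_\delta$ and has zero shifts.

Put $\tau=0$ if $\delta=0$, and $\tau=N-1$ if $\delta=1$. Every row-$i$ gadget on $P$ has state $a_i^\tau$, so $S$ is a cut of time $\tau$. By safety, $\Phi_u(a^\tau)=\delta$ on $P$. By (4) and the balance of the arcs of $P'$, the same holds on $P'$. Then $t$ is balanced by (5), a contradiction. ∎

To *repair* $t$ means to apply this flip if $t$ is unbalanced, and to do nothing otherwise. A repair changes no variable of $S$, and it does not change $\Phi_u$ on a full component of $H_S$.

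**Lemma 5.** *Let $0\le r\le N/2-2$ and $|S|\le K-1$, and let $(S,\sigma)$ be $(r+1)$-safe. For every gadget $g$ there is a twist $\sigma'$ that agrees with $\sigma$ on the variables of $S$ and makes $(S\cup\{g\},\sigma')$ $r$-safe.*

*Proof.* Let $T=S\cup\{g\}$ and let $t$ be the arc of $g$. Repair $t$, so that all arcs of $T$ are balanced. If $T$ is not a cut, then by Lemma 3(b) none of its subsets is, and we are done.

So let $T$ be a cut with full component $P$. By Lemma 3(b), all cuts contained in $T$ have value $\operatorname{val}(T)$, and their times differ by at most one. Since $(N-1-r)-r\ge3$, the conditions for $r$-safety demand at most one value for $\operatorname{val}(T)$. If they demand none, we are done. Suppose they demand the value $\delta$. We use the first of the following cases that applies.

*Case 1: $S$ is a cut.* Its time is within one of the time of a cut that demands $\delta$. By $(r+1)$-safety, $\operatorname{val}(S)=\delta$ held before the repair, and the repair did not change it. So $\operatorname{val}(T)=\delta$.

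*Case 2: $P$ contains a terminal.* If the terminal is $s_0$, then by (H3) and Lemma 3(a) all cuts in $T$ have time $0$. Hence $\delta=0$, and $\operatorname{val}(T)=\Phi_{s_0}(a^0)=0$ by (4). If it is $s_1$, the same argument gives $\delta=1=\operatorname{val}(T)$.

In the two remaining cases we show that $\operatorname{val}(T)$ can be changed while the variables of $S$ keep their values and the arcs of $T$ end up balanced. One of the two twists then has $\operatorname{val}(T)=\delta$.

*Case 3: $P$ contains no full component of $H_S$.* The node set of $P$ is a union of components of $H_S$, and all of them are loose. Flip each one. This adds $1$ to $\Phi_u$ exactly for $u\in P$. Since $P$ is a component of $H_T$, the arcs of $T$ stay balanced, and $\operatorname{val}(T)$ changes.

*Case 4: $P$ contains a full component $P_0$ of $H_S$.* Fix $u_0\in P_0$ and put $a=a(T,u_0)$. Since $S$ is not a cut, (7) fails for $S$ and $a$. So some gadget of $S$ on $P_0$, say in row $i$, has a state $b$ at $u_0$ with $a_i+b\notin U_i(S)$. Choose an $\mathbb F_2$-linear map $\mu:A\to\mathbb F_2$ that vanishes on $U_i(S)$ and has $\mu(a_i+b)=1$.

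For each component $R$ of $H_S$ choose a node $u_R\in R$ and a vector $b_R\in A$, using the first rule that applies.

- For $R=P_0$, take $(u_0,b)$.
- If $R$ contains a terminal, take $(s_0,a_i^0)$ or $(s_1,a_i^{N-1})$, respectively.
- If $R$ carries a row-$i$ gadget of $S$, take any node and the state of that gadget there.
- Otherwise, choose arbitrarily.

If $b'$ is the state at $u_R$ of a row-$i$ gadget of $S$ on $R$, then $b'+b_R\in U_i(S)$. For a component with a terminal this holds because $b'=b_R$, by (H2) and (H3).

For all $R$ and all $u\in R$, replace $\sigma_{i,u}$ by
$$\xi\ \longmapsto\ \sigma_{i,u}(\xi)+\mu\big(\xi+b_R+v(u_R,u)_i\big).$$
All linear parts in row $i$ change by $\mu$. The terminal conditions are preserved, since $P_0$ contains no terminal. So the result is a twist.

For an arc $t'=(u,u')$ of $R$, the variable $y_{t',i}$ changes by
$$\mu\big(v_{t',i}+v(u_R,u)_i+v(u_R,u')_i\big)=\mu(0)=0.$$
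The tail and the head of a row-$i$ gadget of $S$ on $R$ change by $\mu(b'+b_R)=0$. Thus no variable of $S$ changes. On the other hand, $\Phi_{u_0}(a)$ changes by $\mu(a_i+b)=1$.

The arcs of $S$ are still balanced, and $S$ contains no cut by Lemma 3(b). So $S$ is $0$-safe with the new twist, and we may repair $t$ again. This leaves $\Phi_{u_0}$ unchanged, because $P_0$ is full. Now all arcs of $T$ are balanced, and $\operatorname{val}(T)=\Phi_{u_0}(a)$ has changed. ∎

### B.4 From safe pairs to equal outputs

Pad $G_0$ and $G_1$ with equally many isolated vertices. For a tuple $\mathbf x$ of vertices of $G_0$, let $S(\mathbf x)$ be the set of gadgets in which its entries lie.

Suppose that $\sigma$ balances the arcs of $S(\mathbf x)$. Define $\mathbf x+\sigma$ by replacing each entry $(g,\alpha)$ with $(g,\alpha+\sigma|_g)$, where $\sigma|_g$ lists the values that $\sigma$ gives to the variables of $g$. Frame vertices and isolated vertices are kept. The equations for $\varepsilon=0$ are the homogeneous version of those for $\varepsilon=1$, so $\mathbf x+\sigma$ is a tuple of $G_1$.

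**Lemma 6.** *Let $X$ be a tensor of depth at most $r\le N/2-1$ in a $K$-index computation. If $(S(\mathbf x),\sigma)$ is $r$-safe, then $X(G_0)_{\mathbf x}=X(G_1)_{\mathbf x+\sigma}$.*

*Proof.* We use induction on the construction of $X$, for all $r$ at once. Adding $\sigma$ preserves the gadget of each vertex, and it preserves agreement and disagreement on each variable. So it preserves equality and adjacency, which settles the two initial tensors. For an entrywise operation, the claim follows because safety passes to subsets.

Let $X_{\mathbf x}=\{\!\{Y_{(\mathbf x,j)}\mid j\}\!\}$. Then $|S(\mathbf x)|\le K-1$, and $Y$ has depth at most $r-1$. For each gadget $g$, Lemma 5 gives a twist $\sigma_g$ such that $(S(\mathbf x)\cup\{g\},\sigma_g)$ is $(r-1)$-safe and $\mathbf x+\sigma_g=\mathbf x+\sigma$.

Define $\pi(g,\alpha)=(g,\alpha+\sigma_g|_g)$, and let $\pi$ fix all other vertices. This is a bijection from the vertices of $G_0$ to those of $G_1$. Apply the induction hypothesis with $\sigma_g$ if $j$ lies in the gadget $g$, and with $\sigma$ if $j$ lies in no gadget. It gives
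$$Y(G_0)_{(\mathbf x,j)}=Y(G_1)_{(\mathbf x+\sigma,\pi(j))}\quad\text{for every } j.$$
So the two multisets are equal. ∎

The empty set is $(N/2-1)$-safe with any twist. By Lemma 6, every $K$-index computation of depth at most $N/2-1$ has the same output on $G_0$ and $G_1$.

By Proposition 1, the unpadded graphs have at most $\kappa q^J$ vertices, where $\kappa$ depends only on $k$. Given a large $n$, take the largest $J$ with $\kappa q^J\le n$ and pad both graphs to $n$ vertices. Then
$$N=(q^J)^{k-c}>\Big(\frac{n}{\kappa q}\Big)^{k-c}.$$
Together with Proposition 1, this proves the first statement of Theorem 1. The second follows from Lemma 1. ∎

## C Proof of Theorem 2(a) and Corollary 2

### C.1 Chains of matrix spaces

The next lemma is due to Döring and Neuen (2026), who obtain the constant $5$ in place of $10$. We include a short proof of the weaker form, using the potential of Lichter et al. (2019).

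**Lemma 7.** *Let $V_0\subseteq V_1\subseteq\cdots$ be linear spaces of complex $\nu\times\nu$ matrices. Suppose that each contains the identity and is closed under conjugate transposition, and that $V_tV_t\subseteq V_{t+1}$. Then $V_t=V_{t+1}$ for some $t\le10(\nu-1)$.*

*Proof.* A unital $*$-subalgebra $\mathcal B$ is isomorphic to a direct sum $\bigoplus_{i=1}^rM_{\beta_i}(\mathbb C)$ with $\sum_i\beta_i\le\nu$. Put $\Psi(\mathcal B)=\sum_i(2\beta_i-1)$, so that $1\le\Psi(\mathcal B)\le2\nu-1$.

Let $\mathcal A\cong\bigoplus_{j=1}^sM_{\alpha_j}(\mathbb C)$ be a strictly larger $*$-subalgebra. Let $\lambda_{ij}$ be the multiplicity of the $i$-th simple $\mathcal B$-module in the $j$-th simple $\mathcal A$-module. Put $d_j=\sum_i\lambda_{ij}\ge1$ and $E=\sum_jd_j$. We have $\alpha_j=\sum_i\lambda_{ij}\beta_i$, and $\sum_j\lambda_{ij}\ge1$ for every $i$. Hence $\sum_j\alpha_j-\sum_i\beta_i\ge E-r$, and
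$$\Delta:=\Psi(\mathcal A)-\Psi(\mathcal B)\ge(E-r)+(E-s).$$
Both terms on the right are nonnegative.

As $\mathcal B$-bimodules, $\mathcal A$ has length $\sum_jd_j^2$ and $\mathcal B$ has length $r$. Since $d_j\le E-s+1$, the length $\ell$ of $\mathcal A/\mathcal B$ satisfies
$$1\le\ell=\sum_jd_j(d_j-1)+(E-r)\le(E-s+1)(E-s)+(E-r)\le\Delta(\Delta+1)\le2^{\Delta+1}.$$
In particular, $\Delta\ge1$.

Now suppose that $\mathcal B\subseteq V_t\ne V_{t+1}$. Choose a Hermitian matrix $Z\in V_{t+1}\setminus\mathcal B$, and let $\mathcal A$ be the algebra generated by $\mathcal B$ and $Z$. The bimodule $W=\mathcal B+\operatorname{span}(\mathcal BZ\mathcal B)$ lies in $V_{t+3}$. Write $W^m$ for the span of its $m$-fold products. The chain of bimodules $\mathcal B\subset W\subseteq W^2\subseteq\cdots$ increases strictly until it reaches $\mathcal A$, so $\mathcal A=W^\ell$. Squaring $\Delta+1$ times gives
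$$\mathcal A\subseteq V_{t+4+\Delta}\subseteq V_{t+5\Delta}.$$

Start from $\mathcal B=\mathbb CI$ and $t=0$, and repeat this step. We always have $t=5(\Psi(\mathcal B)-1)\le10(\nu-1)$. Since $\Psi$ increases strictly, the process must reach a $t$ with $V_t=V_{t+1}$. ∎

### C.2 A faster refinement

Let $\chi^0=C^0$. For $\mathbf x=(\mathbf b,\mathbf i,\mathbf j)$ define
$$\chi^{t+1}_{\mathbf x}=\Big(\chi^t_{\mathbf x},\ \{\!\{(\chi^t_{\mathbf x[l\leftarrow j]})_{l\in[k]}\mid j\in[n]\}\!\},\ \{\!\{(\chi^t_{(\mathbf b,\mathbf i,\mathbf l)},\chi^t_{(\mathbf b,\mathbf l,\mathbf j)})\mid\mathbf l\in[n]^c\}\!\}\Big). \tag{8}$$
Fix two $n$-vertex graphs, and regard each coloring as a partition of the disjoint union of their sets of $k$-tuples. By induction, $\chi^t$ refines the $k$-FWL coloring $C^t$.

The color $\chi^t_{(\mathbf b,\mathbf j,\mathbf i)}$ is a function of $\chi^t_{(\mathbf b,\mathbf i,\mathbf j)}$, and the function is the same in both graphs. This is clear for $t=0$. For $t+1$, apply the function for $t$ to every color in (8). Then exchange the $\mathbf i$-positions with the $\mathbf j$-positions in each tuple of the first multiset, and reverse each pair in the second.

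Consider block-diagonal matrices with one $n^c\times n^c$ block for each of the two graphs and each $\mathbf b\in[n]^{k-2c}$. Their size is $\nu=2n^{k-c}$. For a complex function $\varphi$ on colors, form the matrix whose $(\mathbf i,\mathbf j)$ entry in block $\mathbf b$ is $\varphi(\chi^t_{(\mathbf b,\mathbf i,\mathbf j)})$, evaluated in the corresponding graph. Let $V_t$ be the space of these matrices.

The spaces $V_t$ increase with $t$. They contain the identity, because $\chi^0$ records whether $\mathbf i=\mathbf j$. They are closed under conjugate transposition, by the symmetry just shown. Finally, $V_tV_t\subseteq V_{t+1}$ by the last component of (8).

The dimension of $V_t$ is the number of colors of $\chi^t$. So by Lemma 7, $\chi^t$ and $\chi^{t+1}$ give the same partition for some $t\le20n^{k-c}-10$. The partition then never changes again. Put $d=20n^{k-c}$. It follows that $\chi^{d-1}$ refines $C^r$ for every $r$. If $(k+1)$-WL distinguishes the two graphs, their $\chi^{d-1}$-histograms therefore differ.

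### C.3 Implementation by blocks

We choose the weights generically, as in Amir et al. (2023) and Hordan et al. (2024). For a finite multiset $Z$ of vectors, put
$$E_Z(\theta)=\sum_{\xi\in Z}e^{\langle\theta,\xi\rangle}.$$
Exponentials with different exponents $\xi$ are linearly independent functions of $\theta$. So for $Z\ne Z'$ the analytic function $E_Z-E_{Z'}$ is nonzero, and it vanishes only on a null set. Hence almost every $\theta$ separates any given finite collection of multisets.

Say that $X^t$ *encodes* $\chi^t$ if, across the whole family of graphs, two tuples have equal features exactly when they have equal colors. The input $X^0$ encodes $\chi^0$.

Suppose that $X^t$ encodes $\chi^t$, and take $m_l(\xi)=e^{\langle\theta_l,\xi\rangle}$. The three channels of (3) at $\mathbf x$ are
$$E_{Z_0}(\theta_0),\qquad E_{Z_1}(\theta_1,\dots,\theta_k),\qquad E_{Z_2}(\theta_{k+1},\theta_{k+2}).$$
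Here $Z_0=\{\!\{X^t_{\mathbf x}\}\!\}$, and $Z_1,Z_2$ are the two multisets in (8) with features in place of colors. Only finitely many multisets occur. So for almost all weights, the output $X^{t+1}$ encodes $\chi^{t+1}$.

After $d-1$ such blocks, apply one more block and let the invariant layer sum its first channel. Take the final MLP to be the identity. The result is $E_Z(\theta_0)$, where $Z$ is the multiset of all features of $X^{d-1}$. For almost every $\theta_0$ this separates different $\chi^{d-1}$-histograms.

Each $m_l$ is evaluated at only finitely many points. A ReLU network with one hidden layer can match any function exactly on a finite set, so it can replace $m_l$. This proves Theorem 2(a). ∎

### C.4 Proof of Corollary 2

The lower bounds are part of Theorem 1.

For $(k+c)$-order networks, note that $X^0$ is an equivariant affine image of $\mathbf B$. A block is simulated in three steps.

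1. An equivariant linear layer copies features to each entry $(\mathbf x,\mathbf l)\in[n]^{k+c}$. These are $X_{\mathbf x}$, the $k$ features $X_{\mathbf x[s\leftarrow l_1]}$ for $s\in[k]$, and the two features $X_{(\mathbf b,\mathbf i,\mathbf l)}$ and $X_{(\mathbf b,\mathbf l,\mathbf j)}$.
2. An entrywise ReLU network with one hidden layer computes $m_0(X_{\mathbf x})$ and the summands of the two products. It does so exactly on the finitely many inputs that occur.
3. A linear layer sums over $\mathbf l$ and rescales the first two channels by $n^{-c}$ and $n^{1-c}$.

Consecutive affine layers can be merged, so $O(n^{k-c})$ layers suffice.

For $(k+c-1)$-FWL, fix two graphs that $(k+1)$-WL distinguishes. By Theorem 2(a) and Lemma 2, they are separated by a $(k+c)$-index computation of depth $r=O(n^{k-c})$. On these two graphs, every level set of every tensor in the computation is definable in counting logic with $k+c$ variables and quantifier rank at most $r$. Indeed, entrywise operations become Boolean combinations, and each aggregation becomes one level of counting quantifiers. Graphs separated by such a sentence are distinguished by $(k+c-1)$-FWL within $r$ rounds (Cai et al., 1992; see Grohe et al., 2023a, Corollary 2.2).

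The last statement of the corollary is the case $k=K-1$, $c=1$. ∎
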